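# A Short Proof of the Dense k-Subgraph Approximation Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Feige, Kortsarz and Peleg proved that the densest $k$-vertex subgraph of an unweighted $n$-vertex graph can be approximated in polynomial time within a ratio of $n^{\delta}$, for some $\delta<1/3$. This paper gives a short, self-contained proof, based on a single potential function. The proof works for every fixed $\delta>1/4$, and so also recovers the later bound of Bhaskara, Charikar, Chlamtáč, Feige and Vijayaraghavan.

## 1 Introduction

In the *dense k-subgraph* (DkS) problem one is given an unweighted graph on $n$ vertices and an integer $k$, and is asked for $k$ vertices that span as many edges as possible. The main theorem of Feige, Kortsarz and Peleg [FKP01] is that, for some $\epsilon>0$, a polynomial time algorithm comes within a factor of $n^{1/3-\epsilon}$ of the optimum on every input. We give a short proof of this theorem, valid for every fixed $\epsilon<1/12$. The algorithm is deterministic, and its analysis uses only averaging and the concavity of $x^\theta$ for $0<\theta\le 1$. A constant ratio in polynomial time is ruled out under the Exponential Time Hypothesis [Man17].

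Two earlier proofs serve as points of comparison.

- The proof in [FKP01] combines five procedures. Three of them together give a ratio of $O(n^{1/3})$. The other two count walks of lengths 3 and 5, and treat the two parameter ranges in which the analysis of the first three is tight. Goldstein and Langberg [GL09] replace the fifth procedure by a linear program, and obtain the exponent $0.3159$ with the help of a numerical computation.

- Bhaskara et al. [BCCFV10] obtain a ratio of $O(n^{1/4+\epsilon})$ in time $n^{O(1/\epsilon)}$. Theirs is the closest work, and the simplest earlier proof that we know. The graph is preprocessed so that its maximum degree $D$ satisfies $kD=n$, and $\log_n D$ is approximated by a fraction $r/s$. This fraction determines a caterpillar tree, which dictates a sequence of operations on a vertex set $S$. A *backbone* step replaces $S$ by its neighborhood, and a *hair* step intersects $S$ with the neighborhood of a vertex. An induction along the caterpillar controls both the number and the proportion of optimal vertices in $S$. The argument is presented through a hierarchy of linear programs, which the authors note can be replaced by exhaustive search.

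We take from [BCCFV10] the two operations, the exhaustive search, and the greedy routine of Section 3.1 (a variant of their DkS-Local). The two cases in Section 3.2 are counterparts of their Lemmas 4.2 and 4.4, and the exponent $1/4$ comes from $\theta(1-\theta)\le 1/4$, as it does there. Setting aside the vertices of highest degree, and assembling a solution from small dense pieces, are ideas found in [FKP01]. The final trimming step is standard (see, e.g., [GL09]).

Our contribution is the analysis. For a hidden dense set $K$, we follow the single quantity
$$|S\cap K|\,/\,|S|^{\theta}.$$
We show that for *every* set $S$ that meets $K$, either the greedy routine succeeds or one of the two operations increases this quantity by a definite factor. As the quantity is at most $n$, the greedy routine must soon succeed. Nothing needs to be known about the size of $S$ or about how it was obtained. This removes the caterpillar, the rational approximation, the reduction to $kD=n$, and the induction on two bounds together with the averaging lemma that supports it. The remaining reductions, to small maximum degree and to subgraphs with fewer than $k$ vertices, are handled by one greedy loop.

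The complete proof is in Section 3. Section 4 adds that three operations already give a ratio of $O(n^{5/16})$.

## 2 Definitions

All graphs are simple, undirected and unweighted.

**Definition 2.1** *For a vertex set $X$, let $m(X)$ be the number of edges with both endpoints in $X$. The* density *of a nonempty set $X$ is $2m(X)/|X|$.*

**Definition 2.2** *An instance of DkS consists of a graph $G=(V,E)$ with $n$ vertices and an integer $1\le k\le n$. Its optimum $d^*(G,k)$ is the largest density of a set of $k$ vertices. For an algorithm $A$ that returns $k$ vertices, $A(G,k)$ is the density of its output.*

**Notation.** In a graph $F$, the maximum degree is $\Delta(F)$ and the set of neighbors of $v$ is $N(v)$. We put $N(S)=\bigcup_{v\in S}N(v)$, a set that may intersect $S$. For vertex sets $S$ and $T$, not necessarily disjoint,
$$e(S,T)=\sum_{v\in T}|S\cap N(v)|$$
counts the adjacent ordered pairs in $S\times T$. Thus $e(S,T)=e(T,S)\le 2m(S\cup T)$. Ties are broken by a fixed arbitrary rule.

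## 3 An approximation ratio of $O(n^{1/4+\epsilon})$

**Theorem 3.1** *For every integer $\ell\ge1$ there is a deterministic algorithm $A$, with running time $n^{\ell+O(1)}$, such that for every graph $G$ and every $1\le k\le n$,*
$$A(G,k)\ \ge\ \frac{d^*(G,k)}{192\,n^{1/4+1/\ell}}\ .$$

**Corollary 3.2** *For every fixed $\delta>1/4$ there is a deterministic polynomial time algorithm $B$ with $B(G,k)\ge d^*(G,k)/n^{\delta}$ for every graph $G$ and every $1\le k\le n$.*

**Proof:** Fix $\ell$ with $1/4+1/\ell<\delta$. Then $192\,n^{1/4+1/\ell}\le n^\delta$ once $n$ exceeds a constant. Smaller instances are solved exactly by exhaustive search. $\square$

Any choice of $1/4<\delta<1/3$ gives the main theorem (Theorem 4.1) of [FKP01].

Algorithm $A$ calls one procedure repeatedly, on nonempty induced subgraphs $F$ of $G$. In Sections 3.1 and 3.2 all vertices, edges and neighborhoods are those of $F$, while $n$ remains the number of vertices of $G$.

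### 3.1 A greedy procedure

The *children* of a vertex set $S$ are the set $N(S)$ and the sets $S\cap N(v)$, one for each vertex $v$. A *seed* is a set obtained from a single vertex by passing to a child fewer than $\ell$ times (possibly zero times). A set has at most $n+1$ children, so there are at most $(n+1)^\ell$ seeds.

**Procedure 1** *For every seed $S$ and every $1\le t\le\min(k,|V(F)|)$, let $P$ consist of the $t$ vertices with the most neighbors in $S$, and let $Q$ consist of the $t$ vertices with the most neighbors in $P$. Return the densest of the sets $P\cup Q$.*

The output has at most $2k$ vertices. If it is sparse, then no seed sends many edges to a small set.

**Lemma 3.3** *If the output of Procedure 1 has density at most $\rho/2$, then*
$$e(S,T)\le\rho\cdot\max(|S|,|T|)\quad\text{for every seed $S$ and every $T$ with $|T|\le k$.}\tag{1}$$

**Proof:** We may assume that $S$ and $T$ are nonempty. Consider the sets $P$ and $Q$ built from $S$ with $t=|T|$. The choice of $P$ gives $e(S,P)\ge e(S,T)$. The $\min(|S|,t)$ vertices of $S$ with the most neighbors in $P$ contribute at least a $t/\max(|S|,t)$ fraction of $e(S,P)$, and $e(Q,P)$ is at least their contribution. Hence
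$$\frac{t}{\max(|S|,t)}\,e(S,T)\ \le\ e(Q,P)\ \le\ 2m(P\cup Q)\ \le\ \frac{\rho}{2}\cdot 2t\ .\qquad\square$$

### 3.2 A potential function

If the degrees in $F$ are small, then (1) forces *all* small sets to be sparse.

**Lemma 3.4** *Suppose that (1) holds and that $k\Delta(F)\le\rho n$. Then every set of at most $k$ vertices of $F$ spans at most $k\rho\, n^{1/4+1/\ell}$ edges.*

**Proof:** Let $K$ be any nonempty set of at most $k$ vertices, and let $d$ be the minimum degree of the subgraph it induces. We show that $d\le\rho\,n^{1/4+1/\ell}$. The lemma then follows by deleting vertices of minimum degree one at a time.

We may assume that $d\ge1$, so that $1\le\Delta(F)<n$ and $\rho>0$. Write $\Delta=\Delta(F)=n^{1-\theta}$, where $0<\theta\le1$. The degree hypothesis says that $k/\rho\le n^\theta$. Since $\theta(1-\theta)\le1/4$,
$$\Delta^{\theta}\le n^{1/4}\qquad\text{and}\qquad(k/\rho)^{1-\theta}\le n^{1/4}.\tag{2}$$
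Define the potential of a nonempty set $S$, and a growth factor $\lambda>0$, by
$$\Phi(S)=\frac{|S\cap K|}{|S|^{\theta}}\ ,\qquad\lambda=\frac{d}{\rho\,n^{1/4}}\ .$$

**Claim.** *Every seed $S$ that meets $K$ has a nonempty child $S'$ with $\Phi(S')\ge\lambda\,\Phi(S)$.*

The claim suffices. A single vertex of $K$ has potential 1, and a child of positive potential again meets $K$. Applying the claim $\ell$ times therefore yields a set of potential at least $\lambda^\ell$. No potential exceeds $n$, so $\lambda\le n^{1/\ell}$, as required.

To prove the claim, let $T=N(S)\cap K$. Every vertex of $S\cap K$ has at least $d$ neighbors in $K$, and all of them lie in $T$. With (1), this gives
$$d\,|S\cap K|\ \le\ e(S\cap K,T)\ \le\ e(S,T)\ \le\ \rho\cdot\max(|S|,|T|)\ .\tag{3}$$

*Case 1: $|T|\ge|S|$.* By (3), $|T|\ge d\,|S\cap K|/\rho$. Also $|N(S)|\le\Delta|S|$. Hence, by (2),
$$\Phi(N(S))=\frac{|T|}{|N(S)|^\theta}\ \ge\ \frac{d}{\rho\,\Delta^\theta}\,\Phi(S)\ \ge\ \lambda\,\Phi(S)\ .$$

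*Case 2: $|T|<|S|$.* Consider the children $S_v=S\cap N(v)$ with $v\in T$. They are nonempty, there are at most $k$ of them, and by (3) their sizes sum to $e(S,T)\le\rho|S|$. The concavity of $x^\theta$ and (2) give
$$\sum_{v\in T}|S_v|^\theta\ \le\ k^{1-\theta}(\rho|S|)^\theta\ \le\ \rho\,n^{1/4}\,|S|^\theta .$$
On the other hand, by (3),
$$\sum_{v\in T}|S_v\cap K|\ =\ e(S\cap K,T)\ \ge\ d\,|S\cap K|\ .$$
The second sum is thus at least $\lambda\,\Phi(S)$ times the first. So some $v\in T$ has $\Phi(S_v)\ge\lambda\,\Phi(S)$. $\square$

### 3.3 Algorithm A

The *gain* of a nonempty set $X$ disjoint from $U$ is $(m(U\cup X)-m(U))/|X|$, the number of edges per vertex that it adds to $U$. Algorithm $A$ has three steps.

1. Let $U$ consist of the $k$ vertices of highest degree in $G$.
2. While $|U|<\min(2k,n)$, run Procedure 1 on the graph $F$ induced by $V\setminus U$. Among its output and the single vertices of $F$, choose a set of largest gain, and add it to $U$.
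3. While $|U|>k$, remove from $U$ a vertex with the fewest neighbors in $U$. Return $U$.

**Proof of Theorem 3.1:** Procedure 1 is called at most $k$ times, which gives the running time. Since $d^*(G,1)=0$, assume that $k\ge2$. Let $K^*$ be an optimal set of $k$ vertices, and let $W$ be the set $U$ at the end of step 2. We first show that
$$m(K^*)\ \le\ 6\,n^{1/4+1/\ell}\,m(W)\ .\tag{4}$$

This is clear if $W=V$. Otherwise step 2 added at least $k$ vertices and at most $m(W)$ edges, so in some iteration the largest gain was at most $\gamma=m(W)/k$. Consider $U$ and $F$ at the start of that iteration, and put $\rho=4\gamma$.

We check the two hypotheses of Lemma 3.4. The output of Procedure 1 has gain at most $\gamma$, and hence density at most $2\gamma=\rho/2$. So (1) holds, by Lemma 3.3. Next, single vertices also have gain at most $\gamma$, so every vertex of $F$ has at most $\gamma$ neighbors in $U$. Moreover, $m(U)\le m(W)=\gamma k$. As $U$ contains the $k$ vertices of highest degree,
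$$k\Delta(F)\ \le\ \sum_{u\in U}\deg_G(u)\ =\ 2m(U)+e(U,V\setminus U)\ \le\ 2\gamma k+\gamma n\ \le\ \rho n\ .$$

Now count the edges spanned by $K^*$. At most $\gamma k$ lie inside $U$, and at most $\gamma k$ join $K^*\setminus U$ to $U$. By Lemma 3.4, at most $4\gamma k\,n^{1/4+1/\ell}$ lie inside $F$. Since $\gamma k=m(W)$, this proves (4).

It remains to account for step 3. Each iteration of step 2 adds at most $2k$ vertices, so $|W|<4k$. Removing a vertex of minimum degree from a graph on $j$ vertices keeps at least a $(j-2)/j$ fraction of the edges. The fraction of the edges of $W$ that survive is therefore at least
$$\prod_{j=k+1}^{|W|}\frac{j-2}{j}\ =\ \frac{k(k-1)}{|W|(|W|-1)}\ \ge\ \frac{k^2/2}{16k^2}\ =\ \frac1{32}\ .$$
Together with (4), this gives the ratio $192\,n^{1/4+1/\ell}$. $\square$

## 4 Extensions

### 4.1 Three operations suffice

The proof of Lemma 3.4 let the potential range from 1 to $n$. Both ends of this range can be improved.

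**Lemma 4.1** *Lemma 3.4, and hence Theorem 3.1, remain true with $n^{1/4+1/(4\ell)}$ in place of $n^{1/4+1/\ell}$.*

**Proof:** We keep the notation of the proof of Lemma 3.4. Applying (1) to the two endpoints of an edge shows that $\rho\ge1$. By (2), every nonempty set $S$ then satisfies
$$\Phi(S)\ \le\ k^{1-\theta}\ \le\ \rho^{1-\theta}n^{1/4}\ \le\ \rho\,n^{1/4}.$$
For $v\in K$, the child $N(v)$ of $\{v\}$ has potential at least $d/\Delta^\theta\ge\rho\lambda$. Applying the claim $\ell-1$ times from this child yields a set of potential at least $\rho\lambda^\ell$. Hence $\lambda^\ell\le n^{1/4}$. Section 3.3 applies unchanged with the new exponent. $\square$

In particular, $\ell=4$ gives a ratio of $O(n^{5/16})$, and $5/16<1/3$. Each seed is then at most three operations away from a single vertex.

### 4.2 Quasi-polynomial time

The constant in Theorem 3.1 does not depend on $\ell$, and the proof allows $\ell$ to depend on $n$. Taking $\ell=\lceil\log_2 n\rceil$, for $n\ge2$, gives a ratio of $384\,n^{1/4}$ in time $n^{O(\log n)}$. This recovers the quasi-polynomial time bound of [BCCFV10].

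## References

[BCCFV10] A. Bhaskara, M. Charikar, E. Chlamtáč, U. Feige and A. Vijayaraghavan. Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph. *42nd Symp. on Theory of Computing*, ACM, 201–210, 2010. Lemma numbers refer to arXiv:1001.2891.

[FKP01] U. Feige, G. Kortsarz and D. Peleg. The dense $k$-subgraph problem. *Algorithmica* 29 (2001), 410–421.

[GL09] D. Goldstein and M. Langberg. The dense $k$ subgraph problem. arXiv:0912.5327, 2009.

[Man17] P. Manurangsi. Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph. *49th Symp. on Theory of Computing*, ACM, 2017. arXiv:1611.05991.
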